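# Active Learning for Multiple Halfspaces: How Many Models Can One Query Serve?

Claude

*Autonomous unpublished manuscript*

## Abstract

Actively training $k$ models one after another costs the sum of their label complexities. Passive learning reuses every example and pays only about the maximum. We ask whether active learning can have this reuse and keep its exponential rate. We study noise-free homogeneous halfspaces of dimensions $d_1,\dots,d_k\le d$ under the Gaussian distribution. If all models share one binary label, the sum is unavoidable in general. We therefore give each model its own target and let a query return all $k$ labels of an example, as in multi-task annotation.

With synthesized queries, $(d+k-2+o(1))\log_2(1/\varepsilon)$ queries then suffice as $\varepsilon\to0$, even for unrelated targets. Separate training needs about $k(d-1)\log_2(1/\varepsilon)$ when all dimensions equal $d$. Our bound is optimal within a factor of two when the models use the same features. With a pool of $\varepsilon^{-m}$ unlabeled points, the label complexity is $\Theta\big((d+\frac1m\sum_i d_i)\log(1/\varepsilon)\big)$. This holds when $k\le\varepsilon^{-\gamma}$ for a fixed $\gamma<1$, $m$ lies between a constant and $k$, and the dimensions are polynomial in $1/\varepsilon$ and exceed $m$ on average by a polylogarithmic factor. For worst-case distributions and small $\varepsilon$, the sum is again necessary up to logarithmic factors.

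## 1 Introduction

Active learning (AL) saves annotation by choosing examples close to the decision boundary of the model being trained. For a homogeneous halfspace in $\mathbb R^d$ with Gaussian data, it reduces the number of labels from about $d/\varepsilon$ to about $d\log(1/\varepsilon)$ [3, 4, 5].

A labeled dataset is often meant for several models, and an example near one boundary is usually far from the others. Tang and Huang [17] formalized this difficulty. They noted that passive learning pays the maximum of the individual label complexities, whereas the evident bound for AL is the sum. Their method, DIAM, queries points in the disagreement regions of many models at once. Their general guarantee for it is still a sum, and their improved guarantee assumes that the regions coincide. This leaves a basic question: *how many different models can one well-chosen query serve?*

We answer it for linear models. Under the protocol of [17], a query returns one bit, and counting shows that the sum cannot be beaten in general (Proposition 1). We therefore change the protocol. Each model has its own target, and a queried example is annotated for all $k$ tasks. Cost is the number of annotated examples, which is appropriate when obtaining or inspecting an example is the expensive step. The targets may be unrelated, so there is nothing to transfer between tasks, and any saving must come from the choice of queries.

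Let model $i$ have dimension $d_i$, and let $d=\max_i d_i$. The first three results assume Gaussian data and noise-free labels.

- **Synthesized queries (Theorem 1).** As $\varepsilon\to0$, $(d+k-2+o(1))\log_2(1/\varepsilon)$ queries suffice. Each additional model costs one binary search instead of $d-1$. For models on the same features, the leading coefficient is at least $\max\{d-1,k\}$.
- **An efficient method for every $\varepsilon$ (Theorem 2).** For any $m\le k$, a pool larger than the query budget by a factor $O(\varepsilon^{-m})$ allows $O\big((d+\frac1m\sum_i d_i+k\cdot\mathrm{polylog})\log(1/\varepsilon)\big)$ queries. With synthesized queries, $d/\mathrm{polylog}$ models cost the same as one, up to a constant. Here polylog is polynomial in $\log k$, $\log\log(1/\varepsilon)$ and $\log(1/\delta)$.
- **A matching pool lower bound (Theorem 3).** If $\varepsilon$ is small and $k\le\varepsilon^{-\gamma}$ for a fixed $\gamma<1$, a pool of $\varepsilon^{-m}$ points forces $\Omega\big((d+\frac1m\sum_i d_i)\log(1/\varepsilon)\big)$ queries. This holds for every family of linear models.
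- **Arbitrary distributions (Theorem 4).** Some distributions force $\Omega(kd\log\frac1{k\varepsilon})$ queries when $k\varepsilon$ is small, even if queries are synthesized.

Section 2 reviews related work, and Section 3 defines the problem. Sections 4 and 5 treat synthesized and pool-based queries. Section 6 treats arbitrary distributions. The longer proofs are in the appendix.

## 2 Related work

For several models with a common label, Tang and Huang [17] reduce the realizable case to learning the union of the classes. Huang et al. [11] study $\ell_p$ regression on several representations. Their bound involves a sum of maximal Lewis weights, which can be as large as $kd$. Multi-task AL goes back at least to Reichart et al. [14], and its recent developments [8, 12] are mainly empirical. Multi-task learning theory, such as [2], obtains savings from structure shared by the targets. We know of no earlier bound that improves on the sum for unrelated halfspaces while remaining logarithmic in $1/\varepsilon$.

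For a single halfspace, the rate $d\log(1/\varepsilon)$ is classical [3, 4, 5]. Hopkins et al. [10] nearly attain it for every distribution using synthesized queries. Diakonikolas, Kane and Ma [6] show that, for biased halfspaces, the gain from a pool is limited by the logarithm of its size. Theorem 3 has a similar form, but its obstruction comes from having several models. Hanneke's agnostic bound [9] concerns one target and the term caused by noise. If queries returned real inner products, our problem would be matrix recovery from matrix-vector products [16], and $d$ queries would trivially suffice. The difficulty here is that we see only signs.

We use several known tools: counting of transcripts [13], binary search against a reference point [10], maximum-volume bases [1], the averaging estimator [15], and Gaussian localization by rejection sampling [7]. The new ingredients are two ways of arranging intersections of margin regions, a sliding window and a binary tree. Both work however close the targets are to being linearly dependent.

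## 3 Label Complexity with a Shared Label and with Joint Labels

### 3.1 Notations and Definitions

For $w,x\in\mathbb R^D$, let $h_w(x)=+1$ if $\langle w,x\rangle\ge0$, and $h_w(x)=-1$ otherwise. Model $i$ is given by a known subspace $V_i\subseteq\mathbb R^D$ of dimension $d_i\ge2$, with orthogonal projection $\Pi_i$. Its hypothesis space is $\mathcal C_i=\{h_w:w\in V_i,\|w\|=1\}$. This covers models with different feature subsets or different linear feature maps.

Except in Section 6, the marginal is $N(0,\mathrm{Id})$. For unit vectors $u,w$, the classifiers $h_u,h_w$ then disagree with probability $\angle(u,w)/\pi\le\|u-w\|/2$. We take $\varepsilon,\delta\in(0,1/2]$, and $\log$ has base two.

**Definition 1 (Joint query).** Each model has an unknown unit target $w_i\in V_i$. A joint query at $x$ returns $(h_{w_1}(x),\dots,h_{w_k}(x))$.

**Definition 2 (Label complexity).** $\Lambda_N(\varepsilon,\delta)$ is the least $T$ for which some algorithm has the following property. It makes at most $T$ joint queries in a pool of $N$ i.i.d. points. For all targets, with probability at least $1-\delta$, it outputs for every $i$ a member of $\mathcal C_i$ with error at most $\varepsilon$ against $h_{w_i}$. The quantity $\Lambda_{\rm syn}(\varepsilon,\delta)$ is defined in the same way, with queries allowed anywhere in $\mathbb R^D$.

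Clearly $\Lambda_{\rm syn}\le\Lambda_N$. We use three standard facts about a uniform unit vector $\theta\in\mathbb R^p$ and a fixed unit vector $u$:
$$
\mathbb P(\angle(\theta,u)\le s)\le s^{p-1},\qquad
\mathbb P(|\langle\theta,u\rangle|\le s)\le s\sqrt p,\qquad
\mathbb P(|\langle\theta,u\rangle|\ge s)\le2e^{-ps^2/2}. \tag{1}
$$

### 3.2 A Shared Label Forces the Sum

All our lower bounds use the following counting argument.

**Lemma 1.** *Let the targets be random, and suppose that every fixed output succeeds with probability at most $p$. Consider a deterministic algorithm with $T$ queries and an event $E$. Suppose each query it can make has a fixed set of at most $A$ answers that contains the true answer whenever $E$ occurs. Then the algorithm succeeds with probability at most $\mathbb P(E^c)+A^Tp$.*

*Proof.* On $E$ there are at most $A^T$ transcripts, hence at most $A^T$ outputs. Take a union bound. □

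We apply the lemma after conditioning on the algorithm's randomness and on any side information.

**Proposition 1.** *Let $V_1,\dots,V_k$ be orthogonal, each of dimension $d$. Suppose a synthesized query returns only the bit $h_w(x)$, for one unknown $w\in\bigoplus_iV_i$. To come within $\varepsilon$ of the least error in every $\mathcal C_i$ with probability $1/2$, an algorithm needs at least $\frac{k(d-1)}2\log\frac1{16\varepsilon\sqrt k}-1$ queries.*

*Proof.* Let $w=k^{-1/2}\sum_iw_i$, with independent uniform unit vectors $w_i\in V_i$. A unit vector in $V_i$ at angle $\varphi$ from $w_i$ has error $\pi^{-1}\arccos(k^{-1/2}\cos\varphi)$. Its excess error is at least $(1-\cos\varphi)/(\pi\sqrt k)\ge2\varphi^2/(\pi^3\sqrt k)$. Success therefore requires $\varphi^2\le16\varepsilon\sqrt k$ for every $i$. Apply Lemma 1 with $A=2$ and $p=(16\varepsilon\sqrt k)^{k(d-1)/2}$. □

Each model alone can be learned with $O(d\log(1/\varepsilon))$ queries inside $V_i$. So, for small $\varepsilon$, no choice of queries beats the sum by more than a constant. From now on, queries are joint.

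## 4 Improvement of Joint over Separate Learning

A joint query returns $k$ bits, but most of them are predictable unless the point is close to many boundaries. The next theorem shows that we can keep enough bits unpredictable, for every configuration of targets.

**Theorem 1.** *For all subspaces $V_1,\dots,V_k$,*
$$
\Lambda_{\rm syn}(\varepsilon,\delta)\le(d+k-2)\log\frac1\varepsilon+O\!\left((d+k)^5\Big(\sqrt{\log\tfrac1\varepsilon}+\log\tfrac{dk}\delta\Big)\right).
$$
*Conversely, $\Lambda_{\rm syn}(\varepsilon,\delta)\ge(d-1)\log\frac1{\pi\varepsilon}-1$. If all $V_i$ contain a common two-dimensional subspace, then also $\Lambda_{\rm syn}(\varepsilon,\delta)\ge k\log\frac1{2\pi k\varepsilon}-1$.*

*Proof of the lower bounds.* For the first, fix all targets except one of dimension $d$, and draw that one uniformly. Lemma 1 applies with $A=2$ and $p=(\pi\varepsilon)^{d-1}$.

For the second, choose $k$ disjoint closed arcs of length $1/k$ in an open half of the unit circle of the common plane. Draw $w_i$ uniformly from the $i$-th arc. For any $x$, the map $w\mapsto h_w(x)$ is constant on all arcs but at most one, so $A=2$. The targets for which a fixed classifier has error at most $\varepsilon$ form a set of angular diameter at most $2\pi\varepsilon$. Hence we can take $p=(2\pi k\varepsilon)^k$. □

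When all $V_i=\mathbb R^d$, the leading coefficient thus lies between $\max\{d-1,k\}$ and $d+k-2$. These differ by a factor of less than two, and their ratio tends to one as $k/d$ tends to zero or infinity.

The upper bound is proved in Appendix A.1. We list $d-1$ known coordinate vectors, followed by the $k$ unknown targets. For every prefix of the list, we maintain an approximation of the region where all its members have margin at most $\varepsilon$. We then delete the first member of the list, which enlarges each region in one direction. The regions are nested, so one search of about $\log(1/\varepsilon)$ queries finds the new direction for all of them. A target is identified when it reaches the front, and the last one arrives after $d+k-2$ deletions.

## 5 A Pool-based Method Using Nested Joint Regions

The lower-order term in Theorem 1 is large, and its queries must be synthesized. We now give a method without these two drawbacks.

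Let $c_1,\dots,c_k$ be the current unit estimates. It is natural to query points orthogonal to all of them, at the center of the joint disagreement region. But the answer at such a point does not depend on the component of $w_i$ in the span of the estimates. We recover that component by also querying the joint regions of smaller sets of models.

Take a group $G$ of $2^L$ models and a complete binary tree with these models as leaves. Identify a node with the set $I$ of leaves below it. Let $P_I$ be the projection onto $\mathrm{span}\{c_j:j\in I\}$. Define
$$
Q_I=P_{\mathrm{parent}(I)}-P_I\quad(I\ne G),\qquad Q_G=\mathrm{Id}-P_G .
$$
Along the path from leaf $i$ to the root, these projections are mutually orthogonal, and
$$
\sum_{I\ni i}Q_I=\mathrm{Id}-c_ic_i^\top,\qquad \operatorname{rank}Q_I\le|I|\quad(I\neq G). \tag{2}
$$
A query at node $I$ teaches every $i\in I$ about $Q_Iw_i$. Small nodes serve few models, but by (2) they also have few directions to learn.

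Put $\ell=\log\big(k\log(2/\varepsilon)/\delta\big)$ and $d_G=\max_{i\in G}d_i$. For a large absolute constant $C$, set
$$
n_I=\big\lceil C(L|I|+\ell\sqrt{|I|})\big\rceil\quad(I\ne G),\qquad n_G=\lceil C(d_G+\ell)\rceil .
$$

> **Algorithm 1: Nested joint-region sampling**
>
> **Initialize:** Let $2^L$ be the largest power of two not exceeding $m$. Sort the models by decreasing dimension and cut them into groups of size $2^L$, filling the last group with copies. Query $\lceil C(d+\ell)\rceil$ pool points. Let $c_i$ be the normalized average of $h_{w_i}(x)\Pi_ix$. Set $r=1/4$.
>
> **While** $r>2\varepsilon$:
> 1. Set $\rho=4r$.
> 2. For each node $I$ of each tree, scan fresh pool points and accept $x$ with probability $\exp\big(-(\rho^{-2}-1)\|P_Ix\|^2/2\big)$. Query the first $n_I$ accepted points.
> 3. For each node $I$ and $i\in I$, let $g_{I,i}$ be the average of $\sqrt{\pi/2}\,\rho\,h_{w_i}(x)Q_Ix$ over these points.
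> 4. Replace each $c_i$ by the normalization of $c_i+\Pi_i\sum_{I\ni i}g_{I,i}$. Halve $r$.
>
> **Output:** $h_{c_1},\dots,h_{c_k}$.

**Theorem 2.** *For all subspaces and every integer $1\le m\le k$, there is*
$$
T=O\!\left(\Big(d+\frac1m\sum_id_i+k(\log^2m+\ell)\Big)\log\frac1\varepsilon\right)
$$
*such that Algorithm 1 achieves $\Lambda_N(\varepsilon,\delta)\le T$ whenever $N\ge8T\varepsilon^{-m}$. It runs in time polynomial in $D$, $k$ and $N$.*

The proof is in Appendix A.2. With synthesized queries, we can take $m=k$ and draw the accepted points directly from their Gaussian law. This gives, in polynomial time,
$$
\Lambda_{\rm syn}(\varepsilon,\delta)=O\big((d+k\log^2k+k\ell)\log(1/\varepsilon)\big).
$$
Whenever $k(\log^2k+\ell)\le d$, this matches the cost of the largest model alone up to a constant.

The exponential dependence of the pool size on $m$ is necessary.

**Theorem 3.** *For each $\gamma\in(0,1)$ there are $c_\gamma,\varepsilon_\gamma>0$ with the following property. For all subspaces, if $\varepsilon\le\varepsilon_\gamma$, $k\le\varepsilon^{-\gamma}$, $m\ge1$ and $N\le\varepsilon^{-m}$, then*
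$$
\Lambda_N(\varepsilon,1/2)\ge c_\gamma\Big(d+\frac1m\sum_id_i\Big)\log\frac1\varepsilon .
$$

The proof is in Appendix A.3. Some restriction on $k$ is needed, since passive learning uses only $\tilde O(d/\varepsilon)$ examples for all $k$ models.

**Corollary 1.** *Fix $\gamma\in(0,1)$, an integer $A\ge1$, and $\delta=1/2$. Let $\varepsilon$ be small enough, $k\le\varepsilon^{-\gamma}$ and $d\le\varepsilon^{-A}$. Let $m$ be an integer with $A+3\le m\le k$ and $\frac1k\sum_id_i\ge m(\log^2m+\ell)$. Then, for $N=\lfloor\varepsilon^{-m}\rfloor$,*
$$
\Lambda_N(\varepsilon,1/2)=\Theta_{\gamma,A}\!\left(\Big(\max_id_i+\frac1m\sum_id_i\Big)\log\frac1\varepsilon\right).
$$

*Proof.* The lower bound is Theorem 3. For the upper bound, apply Theorem 2 with $m'=m-A-2\ge m/(A+3)$. Its budget satisfies $8T\le\frac12\varepsilon^{-A-2}$ for small $\varepsilon$, so the pool is large enough. The assumption on the average dimension absorbs the term $k(\log^2m+\ell)$. □

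In this range, a query serves $\Theta(\log N/\log(1/\varepsilon))$ models. As the pool grows, the label complexity moves from the sum to the maximum. A pool of fixed polynomial size in $1/\varepsilon$ saves only a constant factor.

## 6 Study on Arbitrary Distributions

For one halfspace, $O(d\log^2d\,\log\frac d{\varepsilon\delta})$ synthesized queries suffice under every marginal [10, Corollary 1.6]. Our savings do not extend in this way.

**Theorem 4.** *Let $d\ge4$ be even, and let all $V_i=\mathbb R^d$. There is a marginal, known to the learner, under which*
$$
\Lambda_{\rm syn}(\varepsilon,1/2)\ge k\Big(\frac d2-1\Big)\log\frac1{2\pi k\varepsilon}-2 .
$$

*Proof.* Choose distinct angles $\varphi_i\in[0,\pi)$, and let $S_i=\{(v\cos\varphi_i,v\sin\varphi_i):v\in\mathbb R^{d/2}\}$. The marginal is the uniform mixture of the standard Gaussians on the $S_i$. These subspaces meet pairwise only at zero. By compactness there is $\sigma>0$ such that each unit vector $x$ has distance at least $\sigma$ from every $S_i$, except possibly for one index $i(x)$.

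Let $w_i$ be proportional to $a_i+te_i$, where $a_i\in S_i^\perp$ and $e_i\in S_i$ are independent uniform unit vectors. A deterministic algorithm with $T$ queries has at most $2^{kT}$ query nodes, and we may assume its queries are unit vectors. Let $E$ be the event that $|\langle a_i,x\rangle|>t$ for every such query $x$ and every $i\ne i(x)$. By (1), $\mathbb P(E^c)\le2^{kT}kt\sqrt d/\sigma$. Choose $t>0$, independently of the algorithm, so that this is at most $1/10$.

Condition on the $a_i$. On $E$, every label other than the $i(x)$-th equals $h_{a_i}(x)$, so each query has at most two answers. On $S_i$ the $i$-th target equals $h_{e_i}$, and a successful output has error at most $k\varepsilon$ there. For a fixed output, this confines $e_i$ to a set of angular diameter at most $2\pi k\varepsilon$. Lemma 1 now gives $\frac12\le\frac1{10}+2^T(2\pi k\varepsilon)^{k(d/2-1)}$. □

## 7 Conclusion

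For noise-free homogeneous halfspaces with Gaussian data and joint labels, querying near many boundaries at once replaces the product $dk$ by the sum $d+k$. Full sharing needs synthesized queries or a very large pool, and Corollary 1 gives the tradeoff up to constants in its range. The saving is impossible in general with one shared binary label or with an arbitrary marginal. We have not determined the exact coefficient between $\max\{d-1,k\}$ and $d+k-2$. Nonlinear models and agnostic labels also remain open.

## Appendix A: Proofs of the Main Theorems

We repeatedly use that $\big\|u/\|u\|-w\big\|\le2\|u-w\|$ when $w$ is a unit vector.

### A.1 Proof of the Upper Bound in Theorem 1

Let $n=d-1$, and let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$. We first solve a normalized problem. There are unknown points $u_1,\dots,u_k\in[-1,1]^n$. A *comparison* $(x,\tau)$, with $x\in\mathbb R^d$ and $\tau\in\mathbb R$, returns for every $i$ a true statement, either $\langle(u_i,1),x\rangle\ge\tau$ or $\langle(u_i,1),x\rangle\le\tau$. Ties may be answered either way.

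**Lemma 2.** *Let $\lambda=\log(4d/\varepsilon)$. All $u_i$ can be found to $\ell_\infty$ error $\varepsilon$ with $(d+k-2)\lambda+O((d+k)^5\sqrt\lambda)$ comparisons.*

*Proof.* Put $v_j=e_j$ for $j\le n$, and $v_{n+i}=(u_i,1)$. For $1\le t\le b\le n+k$, define a list of rows and a norm:
$$
F_{t,b}=(\varepsilon e_1,\dots,\varepsilon e_d,v_t,\dots,v_b),\qquad \|x\|_{t,b}=\max_{f\in F_{t,b}}|\langle f,x\rangle| .
$$
Known rows can be evaluated for free. Thus one comparison $(x,\tau)$ compares $\langle f,x\rangle$ with $\tau$ for all rows at once. Set
$$
B=\lceil\sqrt\lambda\rceil,\qquad R=2^B,\qquad K=32d^2R,\qquad \eta=\frac1{128d^2R}.
$$

We proceed in stages $t=1,\dots,n+k$, with the following invariant.

> At the start of stage $t$, for each $b\ge t$ we know a norm $N_b$ with $\|x\|_{t,b}\le N_b(x)\le K\|x\|_{t,b}$ for all $x$.

For $t=1$ and $b\le n$, the norm is known exactly. For $b>n$ we have $\|x\|_\infty/d\le\|x\|_{1,b}\le d\|x\|_\infty$, because $|x_d|\le|\langle v_{n+1},x\rangle|+\sum_{j\le n}|x_j|$. So $N_b=d\|\cdot\|_\infty$ works. We now describe stage $t$.

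**Step 1: calibrate the rows.** Fix $b\ge t$. By Auerbach's lemma there is a basis $q_1,\dots,q_d$ with $N_b(q_l)=1$ and $\|y\|_\infty\le N_b(\sum_ly_lq_l)$ for all $y$. Every $f\in F_{t,b}$ has $|\langle f,q_l\rangle|\le1$. For each unknown row and each $l$ separately, estimate $\langle f,q_l\rangle$ to error $\eta/(dK)$ by bisection. This yields vectors $\hat f$, depending on $b$, such that
$$
|\langle f-\hat f,x\rangle|\le\eta\|x\|_{t,b}\qquad\text{for all }x\text{ and all }f\in F_{t,b}. \tag{3}
$$
For known rows, take $\hat f=f$. The cost over all $b$ is $O((d+k)^3(B+\log d))$.

**Step 2: identify the first vector.** Let $v$ be the estimate of $v_t$ obtained with $b=t$, and let $H=v^\perp$. By (3), every coordinate of $v$ has absolute value at most $1+\eta$. For $h\in H$, (3) gives $|\langle v_t,h\rangle|\le\eta\max\{\varepsilon\|h\|_\infty,|\langle v_t,h\rangle|\}$. Hence
$$
|\langle v_t,h\rangle|\le\eta\varepsilon\|h\|_\infty\qquad(h\in H). \tag{4}
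$$
Suppose $t=n+i$. Then $\langle v,e_d\rangle\ge1-\eta$. For $l\le n$, put $\hat u_{i,l}=\langle v,e_l\rangle/\langle v,e_d\rangle$. The vector $h=e_l-\hat u_{i,l}e_d$ lies in $H$ and has $\|h\|_\infty\le2$. So (4) gives $|u_{i,l}-\hat u_{i,l}|\le\varepsilon$, and $u_i$ is found. If $t=n+k$, we stop.

Otherwise, for $b>t$ write
$$
|x|_b=\|x\|_{t+1,b},\qquad \sigma_b=\min\{|z|_b:\langle v,z\rangle=1\}.
$$
The norms $|\cdot|_b$ are nondecreasing in $b$. By (4), $\|h\|_{t,b}=|h|_b$ for $h\in H$. Consequently,
$$
|\langle f-\hat f,h\rangle|\le\eta|h|_b\qquad(h\in H,\ f\in F_{t+1,b}). \tag{5}
$$
Since $\|v\|_1\le2d$, we have $\sigma_b\ge\varepsilon/(2d)$. Let $e=e_t$ if $t\le n$, and $e=e_d$ otherwise. Then $z_0=e/\langle v,e\rangle$ satisfies $\langle v,z_0\rangle=1$ and $|z_0|_b\le2$ for all $b>t$.

**Step 3: a simultaneous bisection.** Suppose we know $z$ and $s$ with $\langle v,z\rangle=1$ and $|z|_b\le s$. We claim that $B'=B+\lceil\log(32d)\rceil$ comparisons produce $z'$ with
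$$
\langle v,z'\rangle=1,\qquad |z'|_b\le\frac s{4R}+5d\sigma_b. \tag{6}
$$

The functionals $\hat f|_H$, for $f\in F_{t+1,b}$, span the dual of $H$, since they include the rows $\varepsilon e_l$. Choose $n$ of them, $\hat f_1,\dots,\hat f_n$, with the largest absolute determinant. By Cramer's rule, every other one is a combination of these with coefficients in $[-1,1]$. Together with (5), this gives
$$
|h|_b\le2d\max_{l\le n}|\langle\hat f_l,h\rangle|\qquad(h\in H). \tag{7}
$$
Let $p_1,\dots,p_n\in H$ be the dual basis. Put $z(y)=z-\sum_ly_lp_l$ and $g_l=\langle f_l,z\rangle\in[-s,s]$. For $y\in[-s,s]^n$, (5) and (7) give
$$
|\langle f_l,z(y)\rangle-(g_l-y_l)|\le\xi:=2d\eta s\qquad(l\le n). \tag{8}
$$

Keep an interval for each $l$, initially $[-s,s]$. Let $y$ be the vector of midpoints and make the comparison $(z(y),0)$. For each $l$, keep the upper half of its interval if row $f_l$ answers "$\ge$", and the lower half otherwise. By (8), $g_l$ always stays within $\xi$ of its interval.

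After $B'$ steps, let $z'=z(y)$ for the final midpoints. Then $|\langle f_l,z'\rangle|\le\beta:=s2^{-B'}+2\xi$ for all $l$. Let $z^*$ attain $\sigma_b$, and put $h=z'-z^*\in H$. By (5) and (7),
$$
|h|_b\le2d(\beta+\sigma_b+\eta|h|_b).
$$
Thus $|h|_b\le4d(\beta+\sigma_b)$ and $|z'|_b\le4d\beta+5d\sigma_b$. Finally, $4d\beta=4ds2^{-B'}+16d^2\eta s\le s/(4R)$. This proves (6).

**Step 4: one search for all $b$.** Start with $(z,s,b)=(z_0,2,n+k)$. While $b>t$, compute $z'$ by Step 3 and make the two comparisons $(z',s/R)$ and $(z',-s/R)$.

- If every row of $F_{t+1,b}$ answers "$\le s/R$" and "$\ge-s/R$", then $|z'|_b\le s/R$. Replace $(z,s)$ by $(z',s/R)$.
- Otherwise $|z'|_b\ge s/R$, and (6) implies $s\le7dR\sigma_b$. Record $(z_b,s_b)=(z,s)$ and decrease $b$ by one.

The condition $|z|_b\le s$ is preserved, because decreasing $b$ cannot increase the norm. Since always $s\ge\varepsilon/(2d)$, the first case occurs at most $\lambda/B$ times. The second occurs at most $n+k$ times. This step therefore costs at most
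$$
(\lambda/B+n+k)(B'+2)=\lambda+O\big((d+k)^2\sqrt\lambda\big)
$$
comparisons. For every $b>t$, it yields $z_b$ with $\langle v,z_b\rangle=1$ and $|z_b|_b\le s_b\le7dR\sigma_b$.

**Step 5: restore the invariant.** For $b>t$, write $x=\langle v,x\rangle z_b+h$ with $h\in H$. Define the known norm
$$
N_b'(x)=s_b|\langle v,x\rangle|+2\max_{f\in F_{t+1,b}}|\langle\hat f,h\rangle| .
$$
By (5), the second term lies between $|h|_b$ and $3|h|_b$. Hence $|x|_b\le N_b'(x)$. Conversely, $\sigma_b|\langle v,x\rangle|\le|x|_b$, so $s_b|\langle v,x\rangle|\le7dR|x|_b$ and $|h|_b\le(1+7dR)|x|_b$. Therefore $N_b'(x)\le31dR|x|_b\le K|x|_b$. This is the invariant for stage $t+1$.

Step 4 is run $n+k-1=d+k-2$ times. All other costs are $O((d+k)^4\sqrt\lambda)$ per stage, which proves the lemma. □

*Proof of the upper bound.* Draw a $D\times d$ matrix $\Gamma$ with independent standard Gaussian entries. Let $\alpha_i$ be the last coordinate of $\Gamma^\top w_i$. Put $M=(dk/\delta)^{C_0}$ for a large absolute constant $C_0$. With probability at least $1-\delta$, for all $i$, we have $|\alpha_i|\ge1/M$ and the singular values of $\Gamma^\top|_{V_i}$ lie in $[1/M,M]$.

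To see this, note that $\Gamma^\top|_{V_i}$ is a $d\times d_i$ Gaussian matrix in orthonormal coordinates. Markov's inequality bounds its Frobenius norm. Its least singular value is at least $d^{-1/2}$ times the least distance from a column to the span of the other columns. Each such distance, and also $|\alpha_i|$, is below $s$ with probability at most $s$. A union bound gives the claim.

On this event, $\Gamma^\top w_i=\alpha_i(M^2u_i,1)$ with $u_i\in[-1,1]^n$. The query $\Gamma e_d$ reveals the signs of all $\alpha_i$. The query
$$
\Gamma\,(x_1/M^2,\dots,x_n/M^2,\;x_d-\tau)
$$
returns the signs of $\alpha_i(\langle(u_i,1),x\rangle-\tau)$, so it implements the comparison $(x,\tau)$.

Apply Lemma 2 with accuracy $\varepsilon'=\varepsilon/(M^4\sqrt d)$. Then apply the pseudoinverse of $\Gamma^\top|_{V_i}$ to $\operatorname{sign}(\alpha_i)(M^2\hat u_i,1)$. The result lies in $V_i$, within $M^3\sqrt d\,\varepsilon'$ of $w_i/|\alpha_i|$. Since $|\alpha_i|\le M$, its normalization is within $2\varepsilon$ of $w_i$ and has error at most $\varepsilon$.

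Here $\lambda=\log(1/\varepsilon)+O(\log(dk/\delta))$, which gives the stated bound. Outside the good event, we stop when the budget is exhausted. □

### A.2 Proof of Theorem 2

We use two facts about a centered Gaussian vector $x$ with covariance $\Sigma$. First,
$$
\mathbb E[h_w(x)x]=\sqrt{2/\pi}\;\Sigma w\big/\sqrt{w^\top\Sigma w}. \tag{9}
$$
Second, let $A$ be a matrix of rank at most $p$ such that $Ax$ has covariance at most $\mathrm{Id}$. For any fixed constant $C_1$, the average of $n$ independent copies of $h_w(x)Ax$ is within
$$
O\big(\sqrt{(p+\ell)/n}\big) \tag{10}
$$
of its mean, except with probability $2^{-C_1\ell}$. Indeed, each one-dimensional projection has the absolute value of a Gaussian of variance at most one, and so is sub-Gaussian. Now apply Hoeffding's inequality on a $1/2$-net of the unit sphere of the range of $A$ [18, Chapters 2 and 4].

We use (10) at most $O(k^2\log(2/\varepsilon))$ times. For a suitable $C_1$, all uses succeed with probability at least $1-\delta/2$. For the moment, suppose the pool is infinite.

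**Accuracy.** We show that $\|c_i-w_i\|\le r$ for every $i$ at the start of each round. Initially this follows from (9) and (10), with $\Sigma=\mathrm{Id}$ and $A=\Pi_i$.

Fix a round and condition on the past. At node $I$, the accepted points are independent Gaussians with covariance
$$
\Sigma_I=(\mathrm{Id}-P_I)+\rho^2P_I .
$$
Let $i\in I$ and $w_i^\perp=w_i-\langle w_i,c_i\rangle c_i$. Then $\|(\mathrm{Id}-P_I)w_i\|\le\|w_i^\perp\|\le r$. Hence
$$
w_i^\top\Sigma_Iw_i=\rho^2+(1-\rho^2)\|(\mathrm{Id}-P_I)w_i\|^2\in\big[\rho^2,\tfrac{17}{16}\rho^2\big].
$$
Since $Q_I\Sigma_I=Q_I$, (9) gives $\mathbb Eg_{I,i}=\kappa_{I,i}Q_Iw_i$ with $\kappa_{I,i}\in[31/32,1]$. By (2) and orthogonality,
$$
\Big\|\sum_{I\ni i}\mathbb Eg_{I,i}-w_i^\perp\Big\|\le r/32 .
$$

The deviations $g_{I,i}-\mathbb Eg_{I,i}$ at the non-root nodes above $i$ lie in orthogonal subspaces. By (2) and (10), the squared norm of their sum is at most
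$$
O(\rho^2)\sum_{I\ni i,\,I\ne G}\frac{|I|+\ell}{n_I}\le\frac{O(\rho^2)}C\sum_{b=0}^{L-1}\Big(\frac1L+2^{-b/2}\Big)=\frac{O(r^2)}C .
$$
At the root, apply (10) with $A=\Pi_iQ_G$, which has rank at most $d_i$. The projected deviation there also has squared norm $O(r^2)/C$.

Recall that $\Pi_iw_i^\perp=w_i^\perp$. For large $C$, the correction $\Pi_i\sum_{I\ni i}g_{I,i}$ is therefore within $r/16$ of $w_i^\perp$. Also $\|c_i+w_i^\perp-w_i\|=1-\langle w_i,c_i\rangle\le r^2/2\le r/8$. The updated vector is thus within $r/4$ of $w_i$, and its normalization is within $r/2$. At termination $r\le2\varepsilon$, so every error is at most $\varepsilon$.

**Queries.** In one round, the non-root nodes of one tree use
$$
\sum_{b=0}^{L-1}2^{L-b}\big\lceil C(L2^b+\ell2^{b/2})\big\rceil=O\big(2^L(L^2+\ell)\big)
$$
queries. There are at most $2k$ leaves in total. Because the models are sorted, the largest dimension in each group is at most the average dimension in the preceding group. Hence $\sum_Gd_G\le d+2^{-L}\sum_id_i\le d+\frac2m\sum_id_i$. There are at most $\log(1/\varepsilon)$ rounds, which gives the stated $T$.

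**Pool size.** A scanned point is accepted with conditional probability $\rho^{\operatorname{rank}P_I}\ge\varepsilon^m$. By a Chernoff bound, $8T\varepsilon^{-m}$ pool points suffice except with probability $e^{-T}\le\delta/2$. All computations are projections and averages, so the running time is polynomial. □

### A.3 Proof of Theorem 3

The term $d\log(1/\varepsilon)$ follows from Theorem 1. For the other term, fix any pool of at most $\varepsilon^{-m}$ points. Put
$$
n_i=d_i-1,\qquad r=\varepsilon^{(1+\gamma)/2},\qquad t=\sqrt{2\ln(20k\varepsilon^{-m})},\qquad s=\Big\lceil\frac{8m}{1-\gamma}\Big\rceil .
$$
Independently for each $i$, draw $c_i$ uniformly from the unit sphere of $V_i$. Then draw $z_i$ uniformly from the ball of radius $r$ in $V_i\cap c_i^\perp$. Set
$$
w_i=\sqrt{1-\|z_i\|^2}\,c_i+z_i,
$$
and reveal the $c_i$ to the learner. We take $\varepsilon_\gamma$ small enough that $r\le1/2$.

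**Few boundaries are close to any pool point.** Call $i$ *close* at $x$ if $\Pi_ix\ne0$ and $|\langle c_i,x\rangle|\le2tr\|\Pi_ix\|/\sqrt{n_i}$. For fixed $x$, these events are independent over $i$. By (1), each has probability at most $3tr$.

We have $kr\le\varepsilon^{(1-\gamma)/2}$, $t=O(\sqrt{m\ln(1/\varepsilon)})$ and $s\ge m$. So $3ektr/s\le\varepsilon^{(1-\gamma)/4}$ for $\varepsilon\le\varepsilon_\gamma$. The probability that some pool point has at least $s$ close indices is therefore at most
$$
\varepsilon^{-m}(3ektr/s)^s\le\varepsilon^{m}\le1/10 .
$$
Condition on a choice of the $c_i$ for which no pool point does.

**The other labels are predictable.** Let $E$ be the event that $|\langle z_i,x\rangle|\le tr\|\Pi_ix\|/\sqrt{n_i}$ for every $i$ and every pool point $x$. The last bound in (1) also holds for a uniform point in the unit ball. It gives $\mathbb P(E^c)\le2k\varepsilon^{-m}e^{-t^2/2}=1/10$.

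On $E$, we have $h_{w_i}(x)=h_{c_i}(x)$ whenever $i$ is not close at $x$, because $\sqrt{1-\|z_i\|^2}\ge1/2$. Each query thus has at most $2^s$ possible answers.

**Counting.** A fixed output succeeds for model $i$ only if $w_i$ lies in a set of angular diameter at most $2\pi\varepsilon$. The map $w_i\mapsto z_i$ is an orthogonal projection, so $z_i$ must lie in a ball of radius $2\pi\varepsilon$. This has probability at most $(2\pi\varepsilon/r)^{n_i}\le\varepsilon^{(1-\gamma)n_i/4}$ for $\varepsilon\le\varepsilon_\gamma$.

By Lemma 1, success with probability $1/2$ requires
$$
\frac12\le\frac1{10}+\frac1{10}+2^{sT}\varepsilon^{(1-\gamma)\sum_in_i/4}.
$$
Hence $sT\ge\frac{1-\gamma}4\sum_in_i\log(1/\varepsilon)-2$. Since $n_i\ge d_i/2$ and $s\le9m/(1-\gamma)$, the theorem follows. □
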